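# A Short Entropy Proof of the Laplace Formula for Regular Under-Determined Bayesian Experimental Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long, Scavino, Tempone and Wang [1] derived a Laplace formula, with error $O(1/M)$, for the expected information gain of $M$ repetitions of an experiment with Gaussian noise that does not identify the parameters. We give a short proof that uses no expansion of the posterior. The error equals the deviation of one conditional entropy from its Gaussian value. We bound this entropy above by Jensen's inequality and below by the Euclidean logarithmic Sobolev inequality. As in [1], the model is $C^2$ and has constant rank. The regularity left implicit there is made explicit: the noiseless output lies on an embedded manifold, has finite entropy and Fisher information, and the inverse square of a local chart radius is integrable. The error bound then holds for every $M$. The factorized form of the formula is valid exactly when the determinant of the projected covariance is almost surely constant along the non-informative manifolds. Examples show that this condition, embeddedness and finite Fisher information cannot be omitted.

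*Keywords:* Bayesian experimental design; Information gain; Laplace approximation; Under-determined models; Logarithmic Sobolev inequality.

*AMS subject classification:* 62K05, 62B10, 62F15

## 1. Introduction

A Bayesian design is commonly scored by its expected information gain, which is the mutual information between parameters and data. Computing it directly requires nested integration. For identifiable models, the inner integral can be replaced by a Laplace approximation [2], in line with classical expansions of mutual information [3, 4]. For unidentifiable models, the posterior concentrates around a manifold [5, 6], and the main result of [1] is the corresponding formula with error $O(1/M)$. It appears there as Theorem 4 and, in its final data-free form, as Theorem 7. The derivation passes through posterior concentration, a tail estimate, fourth-order Taylor expansions in tubular coordinates, and perturbation of the conditional mode and covariance. We know of no other proof with this rate in that setting.

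In this work, we replace those steps by two entropy inequalities. The data depend on the parameters only through the noiseless output $X$, and the integral over the non-informative manifold in [1] is a multiple of the density of $X$. It therefore suffices to estimate the posterior entropy of $X$. For a $C^2$ model of constant rank whose output lies on an embedded manifold and has finite entropy, Theorem 5 bounds the error by $C(F+K)/M$. Here $F$ is the Fisher information of $X$, $K$ is the mean inverse squared chart radius, and $C$ depends only on the dimension of an observation. The manifold may be curved, noncompact and of any codimension.

Some such hypotheses are unavoidable. In [1], boundary effects are ignored and Taylor remainders are taken to be integrable, and without conditions the stated rate is false (Section 3). Moreover, Theorem 7 of [1] relies on the projected covariance being constant along each non-informative manifold. We obtain that theorem under this premise, and we identify the bias when the premise fails.

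The ingredients have a history. The coarea reduction is used for overparameterized marginal likelihoods in [7]. Bounding a posterior entropy by a trial density is the method of [8, 9], and a related bound on rectifiable sets is in [10]. The opposite bound, in Euclidean space, is Efroimovich's inequality [11]. Its derivation by applying the logarithmic Sobolev inequality to the posterior is due to Aras, Lee, Pananjady and Courtade [12], the closest predecessor of our argument; see [13] for related bounds in experimental design and [14] for the small-noise regime. Thus the case of an affine output manifold is essentially known. For closed manifolds, Brendle's inequality [15] would give one of our two bounds, and pointwise expansions of Gaussian-smoothed densities on manifolds are given in [16]. We use neither. Our contribution is an elementary treatment of curvature, through one trial density and one auxiliary observation. No result of [1] is used.

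Section 2 contains the proof, which occupies Lemmas 1–4, followed by the different forms of the formula. Section 3 examines the hypotheses through examples. The appendices justify side remarks and are not needed for Theorem 5.

### Nomenclature

| Symbol | Meaning |
|---|---|
| $d,\ n,\ r$ | dimension of the parameter, dimension of one observation, rank of the model |
| $M,\ \sigma$ | number of observations, and $\sigma=M^{-1/2}$ |
| $G$ | the whitened model $\Sigma_\epsilon^{-1/2}g$ |
| $X,\ Y$ | the noiseless output and the whitened sample mean |
| $T(\theta_0)$ | the non-informative manifold through $\theta_0$ |
| $N,\ P_x$ | the output manifold, and the orthogonal projection onto its tangent space at $x$ |
| $dt,\ dx$ | surface measure on $T(\theta_0)$ and on $N$ |
| $\rho$ | the density of $X$ on $N$ |
| $\delta$ | a chart radius of $N$ |
| $C$ | a constant depending only on $n$, which may change from line to line |

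## 2. The expected information gain of an under-determined model

### 2.1. The model and the quantity to be approximated

Fix the design. Let $\theta$ have prior density $p$ on an open set $\Theta\subset\mathbb R^d$, and let
$$y_i=g(\theta)+\epsilon_i,\qquad i=1,\dots,M,$$
where the $\epsilon_i\sim\mathcal N(0,\Sigma_\epsilon)$ are independent of each other and of $\theta$, and $\Sigma_\epsilon$ is positive definite. Throughout, $g:\Theta\to\mathbb R^n$ is $C^2$ and its Jacobian $J_g$ has constant rank $r$, with $1\le r<d$. Writing $\bar y=(y_1,\dots,y_M)$, the expected information gain is
$$I=\mathbb E\log\frac{p(\theta|\bar y)}{p(\theta)} .$$

Let $T(\theta_0)=\{\theta:g(\theta)=g(\theta_0)\}$. Let the columns of $U(\theta)$ be an orthonormal basis of $(\operatorname{Ker}J_g(\theta))^\perp$, and put
$$\tilde\Sigma(\theta)=\frac1M\big(U^TJ_g^T\Sigma_\epsilon^{-1}J_gU\big)^{-1}.$$
With $|\tilde\Sigma|$ denoting the determinant, the Laplace formula is
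$$\hat I=\int_\Theta\Big[-\log\int_{T(\theta_0)}p\,|\tilde\Sigma|^{1/2}\,dt\Big]p(\theta_0)\,d\theta_0-\frac r2\log(2\pi)-\frac r2 .\tag{1}$$
The measure $p\,dt$ is the one written $p(\mathbf 0,\boldsymbol t)\,d\boldsymbol t$ in [1].

### 2.2. The non-informative manifolds and the noiseless output

Set
$$X=G(\theta),\qquad Y=\frac1M\sum_{i=1}^M\Sigma_\epsilon^{-1/2}y_i=X+\sigma Z,$$
where $Z$ is standard normal in $\mathbb R^n$ and independent of $\theta$. The first assumption plays the role of the product neighborhoods in [1, Definition 1].

**(A1)** $G(\Theta)$ is contained in an embedded $r$-dimensional $C^2$ submanifold $N\subset\mathbb R^n$ without boundary.

We do not require $N$ to be closed. Let $J(\theta)$ be the product of the nonzero singular values of $DG(\theta)$, so that $|\tilde\Sigma|^{1/2}=\sigma^r/J$. The map $G:\Theta\to N$ is a submersion, and the coarea formula [17, Theorem 3.2.22] states that
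$$\int_\Theta vJ\,d\theta=\int_N\int_{G^{-1}(x)}v\,dt\,dx\qquad\text{for measurable }v\ge0 .$$
Hence $X$ has the density
$$\rho(x)=\int_{G^{-1}(x)}\frac pJ\,dt .\tag{2}$$
Its posterior density is $\rho(x|y)\propto\rho(x)e^{-|y-x|^2/2\sigma^2}$. Write $h(X)=-\mathbb E\log\rho(X)$ and $h(X|Y)=-\mathbb E\log\rho(X|Y)$.

**Lemma 1.** *If (A1) holds and $\mathbb E|\log\rho(X)|<\infty$, then*
$$I-\hat I=\frac r2\log(2\pi e\sigma^2)-h(X|Y).$$

*Proof.* As a function of $\theta$, the likelihood is proportional to $e^{-|Y-G(\theta)|^2/2\sigma^2}$. Bayes' rule gives $p(\theta|\bar y)/p(\theta)=\rho(X|Y)/\rho(X)$, so $I=h(X)-h(X|Y)$. By (2), the inner integral in (1) equals $\sigma^r\rho(G(\theta_0))$, so $\hat I=h(X)-\frac r2\log(2\pi e\sigma^2)$. □

The logarithm of a posterior-to-prior ratio always has an integrable negative part. When $\log\rho(X)$ is integrable, the conditional entropies used here are therefore well defined in $[-\infty,\infty)$ and may be computed by iterated integration.

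### 2.3. Local coordinates and regularity assumptions

The following notion is a variant of the local feature size of [18].

**Definition 1.** A *chart radius* is a function $\delta:N\to(0,\infty)$, 1-Lipschitz for the Euclidean distance, with the following property. For each $a\in N$ there is a $C^2$ map $f_a$ from $\{u\in T_aN:|u|<\delta(a)\}$ to $(T_aN)^\perp$ such that
$$f_a(0)=0,\qquad Df_a(0)=0,\qquad \|D^2f_a\|\le1/\delta(a),$$
and the image of $\psi_a(u)=a+u+f_a(u)$ lies in $N$ and contains $\{x\in N:|x-a|<\delta(a)\}$.

Every embedded $C^2$ submanifold has a chart radius (Appendix A). The remaining assumptions are integrability conditions.

**(A2)** $\mathbb E|\log\rho(X)|<\infty$ and $\sqrt\rho\in H^1(N)$. We put $F=4\int_N|\nabla\sqrt\rho|^2dx=\mathbb E|\nabla\log\rho(X)|^2$.

**(A3)** $K=\mathbb E\,\delta(X)^{-2}<\infty$ for some chart radius $\delta$.

Assumptions (A1) and (A3) are automatic when $r=n$, and (A3) is automatic when $N$ is compact. Given (A1), both (A2) and (A3) hold whenever $\sqrt p\in C_c^1(\Theta)$ (Appendix A).

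Fix $a$ and abbreviate $\delta=\delta(a)$, $f=f_a$, $\psi=\psi_a$. In this chart $dx=j(u)\,du$, with $j=\det(\mathrm{Id}+Df^TDf)^{1/2}$. We have $\|Df(u)\|\le|u|/\delta$ and $\partial_i\log j=\operatorname{tr}[(\mathrm{Id}+Df^TDf)^{-1}Df^T\partial_iDf]$. Consequently,
$$\|D\psi\|^2\le1+\frac{|u|^2}{\delta^2},\qquad|\nabla\log j|\le\frac{C|u|}{\delta^2},\qquad1\le j\le1+\frac{C|u|^2}{\delta^2}.\tag{3}$$
For $x=\psi(u)$, the vector $x-a=u+f(u)$ has length at least $|u|$. It differs from the tangent vector $u+Df(u)u\in T_xN$ by at most $|u|^2/2\delta$. Thus
$$|P_x(x-a)|^2\ge|u|^2-\frac{|u|^4}{4\delta^2}.\tag{4}$$

**Lemma 2.** *For every $a\in\mathbb R^n$,*
$$\int_N\exp\Big(-\frac{|x-a|^2}{16\sigma^2}-\frac{\sigma^2}{\delta(x)^2}\Big)dx\le C\sigma^r .$$

*Proof.* Tile $\mathbb R^n$ by cubes of diameter $\sigma$, and cut one such cube $Q$ into $k^n$ equal subcubes. If a subcube contains a point of $N$ with $\delta>\sigma/k$, the chart at that point shows that $N$ has volume at most $C\sigma^r$ in the subcube. So the part of $N\cap Q$ on which $k-1\le\sigma/\delta<k$ has volume at most $Ck^n\sigma^r$, and
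$$\int_{N\cap Q}e^{-\sigma^2/\delta^2}dx\le C\sigma^r\sum_{k\ge1}k^ne^{-(k-1)^2}\le C\sigma^r.$$
The suprema of $e^{-|x-a|^2/16\sigma^2}$ over the cubes sum to at most $C$. □

### 2.4. Upper bound for the posterior entropy

We compare the posterior with a Gaussian in the tangential residual $P_x(y-x)$, damped at distant points and at points with a small chart radius.

**Lemma 3.** *Under (A1)–(A3),* $\;h(X|Y)\le\frac r2\log(2\pi e\sigma^2)+C\sigma^2K$.

*Proof.* Define
$$\varphi(x,y)=\frac1{2\sigma^2}\max\Big\{|P_x(y-x)|^2,\ |y-x|^2-\frac{\delta(x)^2}{16}\Big\}+\frac{\sigma^2}{\delta(x)^2}.$$
Jensen's inequality, applied to $\log\big(e^{-\varphi(X,Y)}/\rho(X|Y)\big)$, gives
$$h(X|Y)\le\mathbb E\,\varphi(X,Y)+\log\mathbb E\int_Ne^{-\varphi(x,Y)}dx.\tag{5}$$
Since $(\alpha-\beta)_+\le\alpha^2/\beta$ for $\alpha\ge0$ and $\beta>0$,
$$\mathbb E\,\varphi(X,Y)\le\mathbb E\Big[\frac{|P_XZ|^2}2+\frac{\sigma^2(8|Z|^4+1)}{\delta(X)^2}\Big]\le\frac r2+C\sigma^2K.\tag{6}$$

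For the second term of (5), condition on $X=a$, so that $Y=a+\sigma Z$. For an orthogonal projection $P$ of rank $k$,
$$\mathbb E\,e^{-|P(a+\sigma Z-x)|^2/2\sigma^2}=2^{-k/2}e^{-|P(a-x)|^2/4\sigma^2}.\tag{7}$$

*Points with $|x-a|<\delta(a)$.* Use the first entry of the maximum, then (7) with $P=P_x$, then (3) and (4). These points contribute at most
$$2^{-r/2}\int_{|u|<\delta(a)}e^{-|u|^2/4\sigma^2}\,e^{\lambda}\Big(1+\frac{C|u|^2}{\delta(a)^2}\Big)du,\qquad\lambda=\frac{|u|^4}{16\sigma^2\delta(a)^2}\le\frac{|u|^2}{16\sigma^2}.$$
As $e^\lambda\le1+\lambda e^\lambda$, the integrand is at most
$$e^{-|u|^2/4\sigma^2}+\frac{C}{\delta(a)^2}\Big(|u|^2+\frac{|u|^4}{\sigma^2}\Big)e^{-3|u|^2/16\sigma^2}.$$
The contribution is therefore at most $(2\pi\sigma^2)^{r/2}+C\sigma^{r+2}/\delta(a)^2$.

*Points with $|x-a|\ge\delta(a)$.* Here $\delta(x)\le2|x-a|$. The second entry of the maximum and (7) with $P=\mathrm{Id}$ give
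$$\mathbb E\,e^{-\varphi(x,a+\sigma Z)}\le\exp\Big(-\frac{|x-a|^2}{8\sigma^2}-\frac{\sigma^2}{\delta(x)^2}\Big).$$
By Lemma 2, these points contribute at most $C\sigma^re^{-\delta(a)^2/16\sigma^2}\le C\sigma^{r+2}/\delta(a)^2$.

Averaging over $a$ yields $\mathbb E\int_Ne^{-\varphi(x,Y)}dx\le(2\pi\sigma^2)^{r/2}(1+C\sigma^2K)$. Substitute this and (6) into (5). □

### 2.5. Lower bound for the posterior entropy

We use the Euclidean logarithmic Sobolev inequality of Stam and Gross [19, 20], in the form of [21, Theorem 8.14]. If $q$ is a probability density on $\mathbb R^r$ with $\sqrt q\in H^1(\mathbb R^r)$, then for every $\sigma>0$,
$$-\int q\log q\ \ge\ \frac r2\log(2\pi\sigma^2)+r-\frac{\sigma^2}2\int|\nabla\log q|^2q .\tag{8}$$
To apply it on $N$, we reveal one extra observation that confines $X$ to a single chart. This can only decrease the posterior entropy, and the Fisher information that it adds does not grow with $M$. The device is an analogue of IMS localization for Schrödinger operators [22].

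**Lemma 4.** *Under (A1)–(A3),* $\;h(X|Y)\ge\frac r2\log(2\pi e\sigma^2)-C\sigma^2(F+K)$.

*Proof.* Fix a probability density $w$ on $\mathbb R^n$ whose square root is smooth and supported in the unit ball. Let $W\sim w$ be independent of $(X,Z)$, and set
$$V=X+\tfrac15\delta(X)W .$$
Given $X=x$, its density is $k(v|x)=(5/\delta(x))^n\,w\big(5(v-x)/\delta(x)\big)$. Conditioning reduces entropy, so $h(X|Y)\ge h(X|Y,V)$.

*The score.* The posterior is $\rho(x|y,v)\propto\rho(x)k(v|x)e^{-|y-x|^2/2\sigma^2}$. Let $b(x,y,v)$ be the gradient of its logarithm in $x$, taken along $N$. At $(X,Y,V)$,
$$b=\frac{P_XZ}\sigma+S,\qquad S=\nabla\log\rho(X)+\nabla_x\log k(V|X).$$
Since $\delta$ is 1-Lipschitz, $|\nabla_x\log k(V|X)|\le(n+6|\nabla\log w(W)|)/\delta(X)$, and so $\mathbb E|S|^2\le2F+CK$. The vector $S$ is a function of $(X,W)$, which is independent of $Z$. The cross term therefore has mean zero, and
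$$\mathbb E|b|^2=\frac r{\sigma^2}+\mathbb E|S|^2 .\tag{9}$$

*The chart.* Fix $(y,v)$ at which the posterior is defined. It vanishes outside $A=\{x\in N:|v-x|\le\delta(x)/5\}$. For $a,x\in A$ we have $5|x-a|\le\delta(a)+\delta(x)\le2\delta(a)+|x-a|$, whence
$$|x-a|\le\tfrac12\delta(a),\qquad\delta(x)\le\tfrac32\delta(a).$$
Thus $A$ is a closed subset of the compact set $\psi_a(\{|u|\le\delta(a)/2\})$. Choose $a\in A$ nearest to $y$. For $x=\psi_a(u)\in A$ we then have $|u|\le|x-a|\le2|y-x|$, so
$$\frac{|u|}{\delta(a)}\le\varepsilon:=\min\Big\{1,\frac{3|y-x|}{\delta(x)}\Big\}.$$

In this chart the posterior has the density $q(u)=\rho(\psi_a(u)|y,v)\,j(u)$. Its square root is $\sqrt\rho\circ\psi_a$ times a compactly supported Lipschitz function, so it lies in $H^1(\mathbb R^r)$. As $j\ge1$, the entropy of the posterior on $N$ is at least $-\int q\log q$. Moreover $\nabla\log q=D\psi_a^Tb+\nabla\log j$, and (3) gives
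$$|\nabla\log q|^2\le\Big(\sqrt{1+\varepsilon^2}\,|b|+\frac{C\varepsilon}{\delta(x)}\Big)^2\le|b|^2+C\Big(\varepsilon^2|b|^2+\frac1{\delta(x)^2}\Big).$$

*Averaging.* The last expression does not involve $a$. Apply (8) for each $(y,v)$ and average:
$$h(X|Y,V)\ge\frac r2\log(2\pi\sigma^2)+r-\frac{\sigma^2}2\Big(\mathbb E|b|^2+C\,\mathbb E[\varepsilon^2|b|^2]+CK\Big).$$
Finally, $\varepsilon|b|\le3|Z|^2/\delta(X)+|S|$. Together with (9), this bounds the parenthesis by $r/\sigma^2+C(F+K)$. □

### 2.6. The Laplace formula

Lemmas 1, 3 and 4 prove the main result.

**Theorem 5.** *Let $g$ be $C^2$ with constant rank $r$, and assume (A1)–(A3). Then, for every $M\ge1$,*
$$-\frac{CK}M\ \le\ I-\hat I\ \le\ \frac{C(F+K)}M,$$
*where $C$ depends only on $n$. In particular, $I=\hat I+O(1/M)$.*

When $N$ is affine, as it is for $r=n$, no charts are needed. Take $\varphi=|P_x(y-x)|^2/2\sigma^2$ in (5), and apply (8) directly to $\rho(\cdot|y)$. This gives
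$$0\le I-\hat I\le\frac F{2M}.\tag{10}$$

### 2.7. Factorization of the integral over the non-informative manifold

Theorem 7 of [1] takes the covariance outside the inner integral of (1). With $m(x)=\int_{G^{-1}(x)}p\,dt$, its formula is
$$\hat I_0=\int_\Theta\Big[-\log m(G(\theta_0))-\frac12\log|\tilde\Sigma(\theta_0)|\Big]p(\theta_0)\,d\theta_0-\frac r2\log(2\pi)-\frac r2 .$$
That step rests on the premise, stated in the proof of [1, Lemma 5], that $g$ does not vary along $T(\theta_0)$ when the normal coordinate is held fixed. The premise makes $J_gU$, and hence $\tilde\Sigma$, constant along $T(\theta_0)$. For orthonormal normal coordinates it is a restriction on the model.

**Theorem 6.** *Assume (A1)–(A3). If $|\tilde\Sigma|$ is constant on each $T(\theta_0)$, then*
$$I=\hat I_0+O(1/M).$$
*More generally, if $m(X)<\infty$ almost surely, then $\hat I-\hat I_0$ is a constant $D\in[0,\infty]$ independent of $M$. It vanishes if and only if $|\tilde\Sigma(\theta)|$ is almost surely a function of $X$.*

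*Proof.* In the first case $\hat I_0=\hat I$, and Theorem 5 applies. In general, $D=-\mathbb E\log R$ with $R=\rho(X)J(\theta)/m(X)$. The coarea formula gives $\mathbb ER=1$. By Jensen's inequality $D\ge0$, with equality exactly when $J(\theta)=m(X)/\rho(X)$ almost surely. By (2), this happens exactly when $J(\theta)$ is almost surely a function of $X$. □

Suppose also that $\log J(\theta)$ is integrable. Replacing $m(X)$ by any $M$-independent approximation with integrable logarithm then gives a formula differing from $\hat I$ by a finite constant. This is the $O(1)$ statement of [1, Theorem 8].

### 2.8. Evaluation at the conditional posterior mode

The intermediate Theorems 4 and 6 of [1] evaluate the integrand at the conditional mode $\hat{\boldsymbol s}$ rather than on $T(\theta_0)$. These forms follow from Theorem 5 under one further assumption, which makes precise the integrability of remainders presupposed in [1].

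Put $\zeta=Y-X$ and $\eta=1/M$. Up to an additive constant, the negative log posterior divided by $M$ is $\frac12|G(\theta_0)+\zeta-G(\cdot)|^2-\eta\log p$. So $\hat{\boldsymbol s}$ and the rescaled conditional covariance $M\Sigma_{\boldsymbol s|\boldsymbol t}$ of [1] depend on the data and on $M$ only through $(\zeta,\eta)$. At $(0,0)$ they equal $0$ and $M\tilde\Sigma$. The integrand of [1, Theorem 4] is thus $\Phi(\theta_0,\zeta,1/M)+\frac r2\log\frac M{2\pi e}$, where
$$\Phi=-\log\int p(\hat{\boldsymbol s},\boldsymbol t)\,|M\Sigma_{\boldsymbol s|\boldsymbol t}|^{1/2}d\boldsymbol t,\qquad\Phi(\theta_0,0,0)=-\log\rho(G(\theta_0)).$$
When $|\tilde\Sigma|$ is constant on each $T(\theta_0)$, the integrand of [1, Theorem 6] has the same structure and the same value at $(0,0)$. We read the indicator in those theorems as the restriction $|\zeta|^2\le\ell(M)=\ell_0M^{-\beta}$, with $\ell_0>0$ and $0<\beta<\frac12$.

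**Corollary 7.** *Assume (A1)–(A3), and let $\Phi(\theta_0,0,0)=-\log\rho(G(\theta_0))$. Suppose that on a fixed neighborhood of $(0,0)$ in $\mathbb R^n\times[0,\infty)$, the derivatives $\partial_\eta\Phi$ and $\nabla^2_\zeta\Phi$ exist and are bounded by $B(\theta_0)$, where $\mathbb EB(\theta)<\infty$. Then, integrating first over the data,*
$$I=\mathbb E\Big[\mathbf 1_{\{|\zeta|^2\le\ell(M)\}}\Big(\Phi(\theta,\zeta,1/M)+\frac r2\log\frac M{2\pi e}\Big)\Big]+O(1/M).$$

*Proof.* For large $M$, on the indicated event,
$$\Phi=-\log\rho(X)+\nabla_\zeta\Phi(\theta,0,0)\cdot\zeta+O\big(B(\theta)(|\zeta|^2+1/M)\big).$$
The event is symmetric in $\zeta$ and independent of $\theta$, so the linear term integrates to zero. Also $\mathbb E|\zeta|^2=n/M$. The event has probability $1-O(M^{-2})$, while $\hat I=O(\log M)$. The expectation is therefore $\hat I+O(1/M)$, and Theorem 5 applies. □

## 3. Examples

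### 3.1. Example 3.1: a cubic model and the role of the Fisher information

The first test model of [1] is $g=\xi^2z^3+e^{-|0.2-\xi|}z$, with $z=\theta_1+\theta_2$. Here $N=\mathbb R$, and $J$ is a function of $X$, so $\hat I_0=\hat I$.

For the Gaussian mixture prior used there, $z\sim\mathcal N(2,2)$. As functions of $z$, the derivative $g'$ is a polynomial bounded away from zero and $g''/g'$ is bounded. Hence (A2) holds, and (10) applies.

For the uniform prior on the unit square, $z$ has a tent density. Then $\rho$ vanishes linearly at the ends of its support, and $F=\infty$. Appendix B shows that for affine $N$, and $X$ with finite variance and entropy, the rate $O(1/M)$ forces $F<\infty$. The rate therefore fails for this prior.

### 3.2. Example 3.2: a covariance that varies along the manifold

Let $g=\theta_1^2+2\theta_2^2$, $\Sigma_\epsilon=1$ and $\Theta=\{1<g<2\}$. Take $p=\chi(g)^2$, with a suitably normalized $\chi\in C_c^\infty(1,2)$. The model is smooth and bounded, the non-informative manifolds are ellipses, and (A1)–(A3) hold.

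However, $J=2(g+2\theta_2^2)^{1/2}$ varies along each ellipse. By Theorem 6, $D>0$, so $I-\hat I_0$ does not tend to zero. Formula (1) still has error $O(1/M)$.

### 3.3. Example 3.3: an output set that crosses itself

Let $\theta_1$ be standard normal, and let $\theta_2$ be independent and uniform on $(-2,-1)\cup(1,2)$. Put $G=(\theta_1,0)$ if $\theta_2>0$, and $G=(0,\theta_1)$ otherwise. The rank is one, but (A1) fails.

Let $L$ be the sign of $\theta_2$, and let $H(L|Y)$ be its conditional Shannon entropy. Formula (1) and the chain rule give
$$\hat I=\log2+\tfrac12\log M,\qquad I=\log2-H(L|Y)+\tfrac12\log(1+M).$$
The event $|Y|\le\sigma$ has probability at least a constant times $\sigma$. On it, the posterior odds for $L$ lie in $[e^{-1/2},e^{1/2}]$. Hence $H(L|Y)\ge cM^{-1/2}$ for some $c>0$, and the error is not $O(1/M)$.

## 4. Conclusion

The error of the under-determined Laplace formula is the deviation of the posterior entropy of the noiseless output from the Gaussian value. Under (A1)–(A3), Jensen's inequality and the Euclidean logarithmic Sobolev inequality bound this deviation by $C(F+K)/M$, using two derivatives of the model and one weak derivative of the output density. The factorized formula of [1] follows when the determinant of the projected covariance is constant along the non-informative manifolds. We do not claim that (A3) is necessary, and we have not treated the results of [1] on predictive quantities of interest.

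## Appendix A. Proof of the remarks in Section 2.3

*Existence of a chart radius.* Call a number admissible at $a$ if the graph property of Definition 1 holds with that number in place of $\delta(a)$. Smaller positive numbers are then admissible too.

Let $\gamma$ be a $C^2$ parametrization of $N$ near $a_0$. The inverse function theorem applies to $z\mapsto P_a(\gamma(z)-a)$, with bounds uniform for $a$ near $a_0$. Since $N$ is embedded, $\gamma$ covers all of $N$ in a small ball around $a_0$. So a single number is admissible at all points near $a_0$.

Let $\delta_0(a)$ be half the supremum of the admissible numbers in $(0,1]$. It is locally bounded away from zero. Therefore $\delta(a)=\inf_{x\in N}\{\delta_0(x)+|a-x|\}$ is positive, 1-Lipschitz and at most $\delta_0(a)$, so it is a chart radius.

*Compactly supported priors.* Let $\sqrt p\in C_c^1(\Theta)$. Then $X$ takes values in a compact subset of $N$, which gives (A3).

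Using a finite partition of unity by squares of smooth functions, split $p$ into pieces, each supported where $G$ is the projection $(x,t)\mapsto x$ in some $C^2$ coordinates. Each piece contributes to $\rho$ a term $\int\chi(x,t)^2dt$ with $\chi\in C_c^1$. By the Cauchy–Schwarz inequality, the gradient of this term is at most a constant times its square root. Summing, $\rho\in C_c^1(N)$ and $|\nabla\rho|\le c\sqrt\rho$ for some $c$. This gives (A2).

## Appendix B. Proof that finite Fisher information is necessary for affine $N$

Identify $N$ with $\mathbb R^r$, and let $X$ have finite variance and entropy. With $Z'$ standard normal in $\mathbb R^r$ and independent of $X$, put
$$\Delta(\tau)=h(X+\sqrt\tau Z')-h(X)\ge0 .$$
The noise normal to $N$ carries no information, so $I-\hat I=\Delta(1/M)$. De Bruijn's identity [19, 23] states that $\Delta'(\tau)=F_\tau/2$ for $\tau>0$, where $F_\tau$ is the Fisher information of the density $\rho_\tau$ of $X+\sqrt\tau Z'$.

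Suppose that $\Delta(1/M)\le c/M$ for large $M$. The mean value theorem gives $\tau_M\in(1/(2M),1/M)$ with $F_{\tau_M}\le4c$. The functions $\sqrt{\rho_{\tau_M}}$ are then bounded in $H^1$. They converge to $\sqrt\rho$ in $L^2$, because $\rho_\tau\to\rho$ in $L^1$. Hence $\sqrt\rho\in H^1$.
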